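# Eliciting a Generalized Shortfall Risk Measure with Polynomially Many Comparisons When the Value Function and Weighting Functions Are All Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized shortfall risk measure (GSR) of Mao and Cai is specified by the value function and the two weighting functions of cumulative prospect theory. Zhang and Xu proposed a preference robust GSR. They left open how the three functions can be elicited together, and how a decision maker's comparisons of shortfall risks can be used. We show that an expected number $\tilde O(N^7\varepsilon^{-4})$ of such comparisons brings the robust GSR within $\varepsilon$ of the true one, simultaneously for all losses in $[0,1]$ with $N$ equally likely scenarios. The three functions need only be strictly increasing, with the value function continuous. No shape, Lipschitz constant or modulus of continuity enters the bound.

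Certainty equivalent questions, which the existing models use, are exponentially weaker. If the value function has prescribed curvature between $J$ given breakpoints, the worst case number of these questions is $\binom{N+J}{J}$, up to a factor polynomial in $N/\varepsilon$. This is polynomial for S-shaped value functions and exponential without shape information. The same count applies to comparisons answered with a small positive tolerance. After either questionnaire, the robust GSR can be evaluated to within $\varepsilon$ by linear programming.

## 1 Introduction

Let $\xi$ be a bounded random loss. Föllmer and Schied [6] measure its risk by the least amount of cash $r$ for which the expected disutility of $\xi-r$ is tolerable. Mao and Cai [10] replace the expectation with the functional of cumulative prospect theory [11]. For a tuple $\theta=(v,w^-,w^+)$ of a value function and two weighting functions, this functional is

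$$
V_\theta(\xi):=\int_0^\infty w^+\big(\mathbb P(v(\xi)\ge s)\big)\,ds-\int_{-\infty}^0 w^-\big(\mathbb P(v(\xi)\le s)\big)\,ds, \tag{1.1}
$$

and the resulting risk measure is

$$
\text{(GSR-CPT)}\qquad \rho_\theta(\xi):=\inf\{r\in\mathbb R: V_\theta(\xi-r)\le 0\}. \tag{1.2}
$$

The tuple that describes a given decision maker (DM) is rarely known. Preference robust optimization, developed by Armbruster and Delage [2] for expected utility, questions the DM and guards against every preference that fits the answers. Delage et al. [5] do this for the classical shortfall risk. Zhang and Xu [15] do it for (GSR-CPT): given an ambiguity set $\mathcal A$ of tuples, they consider

$$
\text{(PRGSR-CPT)}\qquad \rho_{\mathcal A}(\xi):=\inf\Big\{r:\sup_{\theta\in\mathcal A}V_\theta(\xi-r)\le0\Big\}=\sup_{\theta\in\mathcal A}\rho_\theta(\xi). \tag{1.3}
$$

The model is useful to the extent that questions can bring $\rho_{\mathcal A}$ close to the DM's own risk measure. Section 6 of [15] names three obstacles. First, the value function is elicited with the weighting functions held fixed. Second, an observed preference $\rho_\theta(A)\le\rho_\theta(B)$ could not be turned into a usable constraint, in [15] or in [5]. Pairwise choices are therefore read as comparisons of $V_\theta$, which is a different ordering, and the risk measure itself enters only through certainty equivalents. Third, the questions are generated at random, without regard to their cost.

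Several methods address parts of this problem. Wakker and Deneffe [12] and Abdellaoui [1] measure utility and probability weights without parametric assumptions, using chains of indifference values. When finitely many choices replace those values, the error depends on how steep or flat the unknown functions are. Zhang, Delage and Xu [13] develop a polyhedral method that elicits S-shaped value functions together with inverse S-shaped weighting functions. They use Lipschitz continuity to control the approximation, and McCormick relaxations to evaluate (1.3). Under expected utility, Zhang et al. [14] give a polyhedral method for shape-free utilities. Chen et al. [4] prove an error bound $O(L\log m/m)$ after $m$ questions for concave $L$-Lipschitz utilities. We know of no bound on the number of questions needed for (1.3) when all three functions are unknown.

In this paper, we determine that number up to polynomial factors. The aim is accuracy $\varepsilon$ for all losses in $[0,1]$ with $N$ equally likely scenarios.

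- Exact comparisons of shortfall risks always suffice in polynomial number. The bound is $\tilde O(N^7\varepsilon^{-4})$, with absolute constants, for every continuous value function and all weighting functions (Theorem 3.1).
- If the value function is S-shaped, then $\tilde O(N^3\varepsilon^{-4})$ certainty equivalent questions suffice, even with slightly imprecise answers. With $J$ breakpoints in the curvature, the additional cost is $\tilde O\big(N\binom{N+J}{J}\big)$ (Theorem 4.1).
- The binomial coefficient is unavoidable, both for exact certainty equivalent questions and for comparisons with any positive tolerance (Theorem 4.2).

Thus the comparisons that the existing models could not use are exponentially more informative than certainty equivalent questions. For a DM with limited discrimination, the S-shape of prospect theory reduces the cost from exponential to polynomial.

The proof of Theorem 3.1 builds on the inference dimension method of Kane et al. [8] and Kane, Lovett and Moran [7]. We take from them the pigeonhole argument on sorted differences and the random sampling scheme. Their results would apply directly if the DM compared values of $V_\theta$. Our DM compares zeros of $r\mapsto V_\theta(\xi-r)$. Each answer therefore concerns $v$ at unknown arguments, and without a modulus of continuity no localization of these arguments makes the error negligible. The main work is to cancel these errors.

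An exponential gap between label and comparison queries is known for threshold functions on the Boolean cube [8, Section 1.4.4]. Our lower bound must also hold against a questioner who can vary outcomes and probabilities continuously. Theorem 4.1 uses the familiar idea of asking only when a new vector is not a short combination of earlier ones; see [3, 9].

Section 2 sets up the elicitation model. Sections 3 and 4 construct the ambiguity set via pairwise comparisons and via certainty equivalents. Section 5 gives the computational scheme, and Section 6 concludes.

Throughout, $\mathscr V$ is the set of continuous, strictly increasing $v:\mathbb R\to\mathbb R$ with $v(0)=0$. The set $\mathscr W$ consists of the strictly increasing $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. We fix $N\ge2$ and $\varepsilon\in(0,1]$, and write $[n]=\{1,\dots,n\}$. Inequalities and the maximum $\vee$ of vectors are componentwise. A scalar added to a vector is added to every component. The symbol $\tilde O$ hides absolute constants and powers of $\log(N/\varepsilon)$. We use the following acronyms.

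- CPT: cumulative prospect theory
- GSR: generalized shortfall risk measure
- PRGSR: preference robust GSR
- CE: certainty equivalent

## 2 Elicitation of the GSR-CPT

For bounded $\xi$, the function $r\mapsto V_\theta(\xi-r)$ is continuous and strictly decreasing, so $\rho_\theta(\xi)$ is its unique zero. The risk measure is monotone and satisfies $\rho_\theta(\xi+r)=\rho_\theta(\xi)+r$.

**Assumption 2.1.** The DM's preference is represented by $\rho_*:=\rho_{\theta_*}$, where $\theta_*$ is an unknown element of a known class $\Theta\subset\mathscr V\times\mathscr W\times\mathscr W$.

We write $V_*=V_{\theta_*}$ and call $\xi$ *acceptable* if $\rho_*(\xi)\le0$.

**Definition 2.1 (Questions).** A *comparison* asks whether $\rho_*(A)\le\rho_*(B)$, where $A$ and $B$ are bounded prospects. It is a *CE question* if one of them is constant. Given a *tolerance* $\delta\ge0$:

- "yes" is *admissible* for $\theta$ if $\rho_\theta(A)\le\rho_\theta(B)+\delta$;
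- "no" is *admissible* for $\theta$ if $\rho_\theta(A)>\rho_\theta(B)-\delta$.

The DM gives answers admissible for $\theta_*$. They are *exact* if $\delta=0$. The ambiguity set $\mathcal A$ consists of all $\theta\in\Theta$ for which every answer received is admissible.

Let $\mathcal S=\{x\in\mathbb R^N:x_1\ge\dots\ge x_N\}$. We identify $x\in\mathcal S$ with the prospect whose equally likely outcomes are $x_1,\dots,x_N$. Put $\mathcal X=\mathcal S\cap[0,1]^N$.

**Definition 2.2 ($\varepsilon$-questionnaire).** An *$\varepsilon$-questionnaire* for $\Theta$ is an adaptive, possibly randomized rule for asking questions that stops only when

$$
\rho_\theta(\xi)-\rho_{\theta'}(\xi)\le\varepsilon\qquad\text{for all }\theta,\theta'\in\mathcal A,\ \xi\in\mathcal X. \tag{2.1}
$$

Its *length* is the supremum of the expected number of questions, over all $\theta_*\in\Theta$ and all admissible ways of answering.

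At termination, $\rho_*\le\rho_{\mathcal A}\le\rho_*+\varepsilon$ holds on $\mathcal X$ with certainty. Hence a minimizer of $\rho_{\mathcal A}$ over any subset of $\mathcal X$ is $\varepsilon$-optimal for the DM. An arbitrary loss $\xi$ in $[0,1]$ is stochastically dominated by some $\xi^+\in\mathcal X$ at Kolmogorov distance at most $1/N$. For such a loss we obtain $\rho_*(\xi)\le\rho_{\mathcal A}(\xi)\le\rho_*(\xi^+)+\varepsilon$.

Both questionnaires rest on the separable form of (1.1). For $x\in\mathcal S$, we have $V_\theta(x)=\sum_{l=1}^N\phi_l^\theta(x_l)$, where

$$
\phi_l^\theta(s)=\begin{cases}\big[w^+(\tfrac lN)-w^+(\tfrac{l-1}N)\big]\,v(s),& s\ge0,\\[3pt] \big[w^-(\tfrac{N-l+1}N)-w^-(\tfrac{N-l}N)\big]\,v(s),& s<0.\end{cases} \tag{2.2}
$$

We write $\phi_l^*$ for $\phi_l^{\theta_*}$.

A *cut* is a homogeneous linear inequality in finitely many values $\phi_l(s)$ that holds for $(\phi_l^\theta)$ whenever $\theta\in\mathcal A$. Let $\mathcal C$ be the convex cone of functions $\Phi(x)=\sum_l\phi_l(x_l)$ whose components are nondecreasing, vanish at $0$ and satisfy all recorded cuts. Define

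$$
\overline\rho(\xi)=\inf\{r:\Phi(\xi-r)\le0\ \ \forall\Phi\in\mathcal C\},\qquad
\underline\rho(\xi)=\sup\{r:\Phi(\xi-r)\ge0\ \ \forall\Phi\in\mathcal C\}. \tag{2.3}
$$

Both functions are monotone and translation invariant. On $\mathcal X$ they satisfy

$$
0\le\underline\rho\le\rho_\theta\le\overline\rho\le1\qquad\text{for all }\theta\in\mathcal A. \tag{2.4}
$$

To obtain (2.1), it therefore suffices to reach $\overline\rho-\underline\rho\le\varepsilon$ on $\mathcal X$.

Finally, let $R(d)$ be the least positive integer $R$ with $2^R>(2R+1)^d$. Then $R(d)=O(d\log d)$. This number enters through Lemma A.1.

## 3 Construction of the ambiguity set via pairwise comparisons

**Theorem 3.1.** *Suppose that the answers are exact. Then the whole class $\mathscr V\times\mathscr W\times\mathscr W$ has an $\varepsilon$-questionnaire of length $\tilde O(N^7\varepsilon^{-4})$. Each question compares two elements of $\mathcal S\cap[-2,2]^N$.*

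The proof gives special roles to two outcomes of each prospect. The first, the pivot, is adjusted until the risk is nearly zero. A comparison of two prospects adjusted in this way yields a cut with slightly displaced arguments. The second outcome, the buffer, absorbs the effect of the displacement.

In this section we set

$$
K=\lceil 4/\varepsilon\rceil,\quad h=\frac1K,\quad d=N(2K+1),\quad R=R(d),\quad m=10NR,\quad \omega=\frac h{2N},\quad \tau=\frac\omega{2m},
$$

and $\mathcal G=\mathcal X\cap h\mathbb Z^N$.

### 3.1 From a comparison to a cut

For $\xi\in\mathcal G$, let $x=x(\xi)=\xi-kh$, where $k\in\{0,\dots,K\}$ is chosen so that $-h<\rho_*(x)\le0$. Define $u^0,\dots,u^N\in\mathcal S$ by

$$
u^j_l=x_l+2h\,\mathbf 1_{\{l\le j\}}-(j+l)\omega .
$$

Since $u^0\le x$ and $u^N\ge x+h$, the prospect $u^0$ is acceptable and $u^N$ is not. The *pivot* $i=i(\xi)$ is the least index for which $u^i$ is unacceptable. Both $x$ and $i$ are found with $O(N+\log K)$ questions.

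The *box* of $\xi$ is $\prod_l I_l$, where

$$
I_i=[u^{i-1}_i,u^i_i],\qquad I_l=[u^i_l,u^i_l+\omega]\quad(l\ne i).
$$

The interval $I_l$ depends only on $(i,l,x_l)$, and its endpoints lie in $\tau\mathbb Z$.

**Lemma 3.1.** *Every $y$ in the box belongs to $\mathcal S$ and satisfies $x-h\le y\le x+2h$. It is acceptable if $y_i=\min I_i$, and unacceptable if $y_i=\max I_i$.*

**Proof.** For $l\ne i$ we have $u^i_l+\omega=u^{i-1}_l$. So $y\le u^{i-1}$ when $y_i=\min I_i$, and $y\ge u^i$ when $y_i=\max I_i$. This proves the last assertion. The bounds on $y$ follow from $2N\omega=h$.

It remains to check the ordering. If $l,l+1\ne i$, then $y_l\ge u^i_l\ge u^i_{l+1}+\omega\ge y_{l+1}$. Next to the pivot, $y_{i-1}\ge u^i_{i-1}\ge u^i_i\ge y_i$ and $y_i\ge u^{i-1}_i\ge u^{i-1}_{i+1}\ge y_{i+1}$. ∎

A *profile* is a vector $y\in\prod_{l\ne i}I_l$. We write $(y,s)$ for the point of the box with pivot outcome $s$. We also write $\Phi^i(y)=\sum_{l\ne i}\phi_l(y_l)$, and similarly $V^i_\theta(y)$.

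To *balance* $y$ is to find, by bisection, the least $s(y)\in I_i\cap\tau\mathbb Z$ for which $(y,s(y))$ is unacceptable. By Lemma 3.1, it exists and exceeds $\min I_i$. Balancing gives the cuts

$$
\Phi\big(y,s(y)-\tau\big)\le0\le\Phi\big(y,s(y)\big). \tag{3.1}
$$

**Lemma 3.2.** *Let $y,y'$ be balanced profiles from boxes with the same pivot $i$ and the same interval $I_i$.*

*(i) Suppose that either $s(y)>s(y')$, or $s(y)=s(y')=s$ and the DM reports $\rho_*(y,s)\le\rho_*(y',s)$. Then the following inequality is a cut:*

$$
\Phi^i(y-\tau)\le\Phi^i(y'). \tag{3.2}
$$

*(ii) One of the two cases in (i) occurs whenever $V^i_*(y)\le V^i_*(y'-\tau)$.*

**Proof.** Put $s=s(y')$.

Part (i). Let $\theta\in\mathcal A$. If $s(y)>s$, then $V_\theta(y,s)\le0<V_\theta(y',s)$, which implies (3.2).

In the other case, let $r=\rho_\theta(y',s)$. Since $(y',s)-\tau\le(y',s-\tau)$, balancing shows that $0<r\le\tau$. The reported comparison gives

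$$
V_\theta\big((y,s)-r\big)\le0=V_\theta\big((y',s)-r\big).
$$

The term $\phi_i^\theta(s-r)$ occurs on both sides and cancels. Hence

$$
V^i_\theta(y-\tau)\le V_\theta^i(y-r)\le V^i_\theta(y'-r)\le V^i_\theta(y').
$$

Part (ii). We have $V^i_*(y)\le V^i_*(y')$, so $s(y)\ge s$. Suppose that $s(y)=s$, and let $r=\rho_*(y',s)\in(0,\tau]$. Then

$$
V^i_*(y-r)\le V^i_*(y)\le V^i_*(y'-\tau)\le V^i_*(y'-r).
$$

Thus $V_*((y,s)-r)\le0$, that is, $\rho_*(y,s)\le r$. ∎

### 3.2 Control of the displacement

Although $\tau$ is small, a displacement by $\tau$ may change $V_*^i$ by a large amount. We show that, at most locations, a single outcome can make up for this change $R$ times over.

Divide each $I_l$, $l\ne i$, into $m$ cells of length $2\tau$. For $t\in[m]$, let $z=z(\xi,t)$ be the profile formed by the midpoints of the $t$-th cells. Put

$$
P_t(\xi)=V^i_*(z+\tau)-V^i_*(z-\tau)>0 .
$$

Call $t$ *quiet* for $\xi$ if $P_t(\xi)\le P_{t'}(\xi)$ for at least $m/2$ indices $t'$. At least half of all indices are quiet.

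**Lemma 3.3.** *Let $t$ be quiet for $\xi$. Then there are an index $c\ne i$ and $R$ non-overlapping intervals $[p_j,q_j]\subset I_c$, with endpoints in $\tau\mathbb Z$, such that*

$$
\phi_c^*(q_j-\tau)-\phi_c^*(p_j+\tau)\ge2P_t(\xi),\qquad j\in[R].
$$

**Proof.** Write $P=P_t(\xi)$. Give each cell of $I_l$ a weight equal to the smaller of $P$ and the increment of $\phi_l^*$ over that cell. If $P_{t'}(\xi)\ge P$, the weights of the $t'$-th cells add up to at least $P$. The total weight is therefore at least $mP/2=5NRP$, so some $I_c$ carries weight at least $5RP$.

Scan the cells of $I_c$ from left to right, and close a block as soon as its weight reaches $4P$. Every block has weight below $5P$, so at least $R$ blocks are completed. Deleting the first and last cells of a block leaves weight at least $2P$. The first $R$ blocks are the required intervals. ∎

For each $\xi$ and each quiet $t$, fix such an index $c$ and call it the *buffer*. The *type* of $\xi$ is $(i,x_i,c,x_c)$. For fixed $t$ there are at most $d^2$ types.

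The buffer and its intervals are unknown, so the questionnaire tries all possibilities. Let $F(\xi,t)$ be the set of profiles obtained from $z$ or from $z+\tau$ by resetting one coordinate $l\ne i$ to any point of $I_l\cap\tau\mathbb Z$. It has at most $2N(2m+1)$ elements.

To *process* a list of elements of $\mathcal G$ is to do the following:

1. Find the box of every listed $\xi$, and balance every profile in $F(\xi,t)$.
2. Sort all the resulting prospects $(y,s(y))$ by $\rho_*$, identifying ties.
3. Record the cuts (3.1), and the cuts (3.2) for all pairs to which Lemma 3.2(i) applies.

Enlarging the list can only add cuts. The next proposition shows that these cuts bound the risk of prospects that were never processed.

**Proposition 3.1.** *Let $t$ be quiet for $\xi_1,\dots,\xi_{2R}\in\mathcal G$, and let these elements have the same type. Then there are indices $\alpha,\beta$ with the following properties.*

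*(i) Processing the list without $\xi_\alpha$ yields $\Phi(x(\xi_\alpha)-h)\le0$ for all $\Phi\in\mathcal C$.*

*(ii) Processing the list without $\xi_\beta$ yields $\Phi(x(\xi_\beta)+2h)\ge0$ for all $\Phi\in\mathcal C$.*

**Proof.** The elements share $i$, $c$, $I_i$ and $I_c$. For $\Phi\in\mathcal C$, put

$$
\Psi_a=\sum_{l\ne i,c}\phi_l\big(z_l(\xi_a,t)\big),\qquad \Delta=\phi_c(\max I_c)-\phi_c(\min I_c)\ge0.
$$

Let $\Psi^*_a$ be the value of $\Psi_a$ for $\Phi=V_*$. Relabel the elements so that $\Psi^*_1\le\dots\le\Psi^*_{2R}$.

**Step 1.** We claim that if $a<b$ and both $\xi_a,\xi_b$ are processed, then

$$
\Psi_a-\Psi_b\le\Delta/R\qquad\text{for all }\Phi\in\mathcal C. \tag{3.3}
$$

Let $P=\max\{P_t(\xi_a),P_t(\xi_b)\}$, and take the intervals of Lemma 3.3 for an element attaining this maximum. Fix $j\in[R]$. Let $y$ be $z(\xi_a,t)+\tau$ with coordinate $c$ reset to $p_j+\tau$. Let $y'$ be $z(\xi_b,t)$ with coordinate $c$ reset to $q_j$. Both profiles have been balanced, and

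$$
V_*^i(y)\le\Psi^*_a+P+\phi_c^*(p_j+\tau)\le\Psi_b^*-P+\phi_c^*(q_j-\tau)\le V_*^i(y'-\tau).
$$

By Lemma 3.2, the cut (3.2) has been recorded for this pair. It reads

$$
\Psi_a-\Psi_b\le\phi_c(q_j)-\phi_c(p_j).
$$

The right-hand sides sum over $j$ to at most $\Delta$. Averaging gives (3.3).

**Step 2.** Let $e_a\in\{0,1\}^d$ be the incidence vector of the set $\{(l,x_l(\xi_a)):l\in[N]\}$. The number $z_l(\xi_a,t)$ depends only on $(i,l,x_l(\xi_a),t)$. Hence, for each $\Phi$, one linear function maps $e_a$ to $\Psi_a$ for all $a$.

Apply Lemma A.1 to the $R$ vectors $e_{2j}-e_{2j-1}$. It gives disjoint sets $S\ne\emptyset$ and $S'$ such that, for every $\Phi$,

$$
\sum_{j\in S}(\Psi_{2j}-\Psi_{2j-1})=\sum_{j\in S'}(\Psi_{2j}-\Psi_{2j-1}).
$$

Write $S=\{j_1<\dots<j_k\}$, and put $\alpha=2j_1-1$ and $\beta=2j_k$. Rearranging gives

$$
\Psi_\alpha-\Psi_\beta=\sum_{\nu=1}^{k-1}\big(\Psi_{2j_\nu}-\Psi_{2j_{\nu+1}-1}\big)+\sum_{j\in S'}\big(\Psi_{2j-1}-\Psi_{2j}\big).
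$$

The right-hand side has at most $R$ terms. Each has the form $\Psi_a-\Psi_b$ with $a<b$ and $a,b\notin\{\alpha,\beta\}$. By (3.3),

$$
\Psi_\alpha+\phi_c(\min I_c)\le\Psi_\beta+\phi_c(\max I_c). \tag{3.4}
$$

Neither $\xi_\alpha$ nor $\xi_\beta$ needs to be processed for (3.4) to hold.

**Step 3.** Suppose that $\xi_\beta$ is also processed. Then (3.1) and monotonicity give

$$
\Psi_\beta+\phi_c(\max I_c)+\phi_i(\min I_i)\le0 .
$$

By (3.4), $\Psi_\alpha+\phi_c(\min I_c)+\phi_i(\min I_i)\le0$. The left-hand side is the value of $\Phi$ at a point in the box of $\xi_\alpha$. Lemma 3.1 now gives (i).

Suppose instead that $\xi_\alpha$ is processed. Then $\Psi_\alpha+\phi_c(\min I_c)+\phi_i(\max I_i)\ge0$. By (3.4), $\Phi$ is nonnegative at a point in the box of $\xi_\beta$, which gives (ii). ∎

### 3.3 The questionnaire

Call $\xi\in\mathcal G$ *settled* if, for some $k\in\{0,\dots,K\}$,

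$$
\Phi(\xi-kh-h)\le0\le\Phi(\xi-kh+2h)\qquad\text{for all }\Phi\in\mathcal C. \tag{3.5}
$$

**Algorithm 3.1.** Start with no cuts, and put $n=16Rd^2$.

- *Step 1.* Let $U$ be the set of unsettled elements of $\mathcal G$. Stop if $U$ is empty.
- *Step 2.* Draw $t$ uniformly from $[m]$ and $\xi_1,\dots,\xi_n$ uniformly from $U$, all independently.
- *Step 3.* Process this list, and return to Step 1.

**Proof of Theorem 3.1.** At termination, $\overline\rho-\underline\rho\le3h$ on $\mathcal G$. Every $\xi\in\mathcal X$ satisfies $\xi'\le\xi\le\xi'+h$ for some $\xi'\in\mathcal G$. Hence $\overline\rho-\underline\rho\le4h\le\varepsilon$ on $\mathcal X$.

To count the rounds, consider one round and draw a further independent element $\xi_0$ uniformly from $U$. Call $a\in\{0,\dots,n\}$ *bad* if $t$ is quiet for $\xi_a$, but processing the other $n$ elements does not yield both

$$
\Phi(x(\xi_a)-h)\le0\quad\text{and}\quad\Phi(x(\xi_a)+2h)\ge0\qquad\text{for all }\Phi\in\mathcal C .
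$$

There are fewer than $4Rd^2$ bad indices. Otherwise $4R$ of them would share a type, and $2R$ of those would fail the same inequality. This would contradict Proposition 3.1.

By symmetry, index $0$ is bad with probability less than $1/4$. Also, $t$ is quiet for $\xi_0$ with probability at least $1/2$. So the round settles $\xi_0$ with probability at least $1/4$. In other words, each round multiplies the expected size of $U$ by at most $3/4$. Since $|\mathcal G|\le(K+1)^N$, the expected number of rounds is $O(N\log K)$.

A round balances and sorts $O(nNm)=O(N^2R^2d^2)=\tilde O(N^6\varepsilon^{-4})$ profiles, at a logarithmic cost per profile. This gives the stated length. The range of the outcomes follows from $x(\xi)\in[-1,1]^N$ and $h\le1/4$. ∎

The proof uses (2.2) only through separability, continuity and strict monotonicity. It therefore applies to every risk measure defined by an equation $\sum_l\phi_l(x_l-r)=0$ with continuous, strictly increasing $\phi_l$ that vanish at $0$. This includes the classical shortfall risk with such a loss function, convex or not.

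## 4 Construction of the ambiguity set via certainty equivalents

We now restrict the questionnaire to CE questions and allow imprecise answers. The shape of the value function then determines the cost.

**Definition 4.1.** Let $b_1<\dots<b_J$ be given *breakpoints*, at least $\varepsilon$ apart, one of which is $0$. They divide $\mathbb R$ into $J+1$ closed intervals, called *pieces*. Each piece is declared convex or concave. We write $\mathcal V_J$ for the set of $v\in\mathscr V$ that have the declared curvature on every piece.

The S-shaped value functions of [15] correspond to $J=1$.

**Theorem 4.1.** *There is $\delta_0>0$, with $1/\delta_0=\tilde O(N^2\varepsilon^{-4})$, for which the following holds. For every tolerance $\delta\le\delta_0$, the class $\mathcal V_J\times\mathscr W\times\mathscr W$ has a deterministic $\varepsilon$-questionnaire that asks only CE questions and has length*

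$$
O\Big(N\tbinom{N+J}{J}\log\tfrac2\varepsilon\Big)+\tilde O(N^3\varepsilon^{-4}).
$$

*In particular, $\tilde O(N^3\varepsilon^{-4})$ questions suffice for S-shaped value functions and arbitrary weighting functions.*

### 4.1 The questionnaire

By (2.2), each $\phi_l^\theta$ has the declared curvature on every piece. We add this requirement to the definition of $\mathcal C$.

We also reset the parameters. Let $h=\varepsilon/12$. Let $\Gamma$ be the set of multiples of $h$ in $[-2,2]$ at distance at least $2h$ from all breakpoints. Every point of $[-1,1]$ is within $3h$ of $\Gamma$. Put

$$
\mathcal G=\mathcal S\cap\Gamma^N,\quad K=|\Gamma|,\quad R=R(NK),\quad n=RK,\quad\gamma=h/n .
$$

Let $(i_s,g_s)$, $s\in[T]$, list in lexicographic order all pairs with $i_s\in[N]$ and $g_s\in\gamma\mathbb Z\cap[-2,2]$. Thus $T=\tilde O(N^2\varepsilon^{-3})$. Set $\delta_0=h/(4T+3)$. An admissible answer remains admissible when the tolerance grows, so we may take $\delta=\delta_0$. Put $E=(2T+2)\delta$.

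To *test* $x\in\mathcal S$ is to ask whether $\rho_*(x)\le0$. "Yes" gives the cut $\Phi(x-\delta)\le0$. "No" gives the cut $\Phi(x+\delta)\ge0$, which is strict for $V_*$. We record all these cuts. Note that

$$
\text{if yes is admissible for }x\text{ and no is admissible for }x',\text{ then }x'+\delta\not\le x-\delta. \tag{4.1}
$$

In this section, $x\in\mathcal G$ is *settled* if $\Phi(x-3h)\le0$ for all $\Phi\in\mathcal C$, or if $\Phi(x+3h)\ge0$ for all $\Phi\in\mathcal C$.

**Sweeps.** Let $y\le y'$ belong to $\mathcal G$, and let $D\in\{0,E\}$. Put $y^0=y$. Obtain $y^s$ from $y^{s-1}$ by adding $\gamma$ to coordinate $i_s$ if $[g_s,g_s+\gamma]\subset[y_{i_s},y'_{i_s}]$, and let $y^s=y^{s-1}$ otherwise. The coordinates are raised in order, so all $y^s$ lie in $\mathcal S$, and $y^T=y'$.

Suppose that yes is known to be admissible for $y-D$, and no for $y'-D-2T\delta$. The *sweep from $y$ to $y'$ with offset $D$* tests the vectors $y^s-D-2s\delta$ by bisection in $s$. It finds an $s$ with yes at $s-1$ and no at $s$. By (4.1), $y^s\ne y^{s-1}$. Write

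$$
i=i_s,\qquad\sigma=D+(2s-1)\delta\le h,\qquad z=y^{s-1}-\sigma,\qquad\mu=\phi_i(z_i+\gamma)-\phi_i(z_i).
$$

The two answers give

$$
-\mu\le\Phi(z)\le0\qquad\text{for all }\Phi\in\mathcal C. \tag{4.2}
$$

We call $z$ a *crossing* of *class* $(D,s)$. Crossings of one class share $i$, $\sigma$ and $z_i$, and hence also $\mu$.

**Patterns.** The *pattern* of $x\in\mathcal G$ is the list of the pieces containing $x_1,\dots,x_N$. There are at most $\binom{N+J}{J}$ patterns.

Fix a pattern, and call an index convex or concave according to its piece. Let $o_l$ be the largest point of $\Gamma$ in the piece if $l$ is concave, and the smallest if $l$ is convex. For convex $l$ and $a\in\Gamma$ in its piece, obtain $o[l,a]\in\mathcal G$ from $o$ by raising to $a$ all coordinates $l'\le l$ in that piece.

For each convex $l$, bisection finds $a_l\in\Gamma$ in its piece such that:

- either $a_l=o_l$, or the test of $o[l,a_l]-E$ gave yes;
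- either $a_l$ is the last point of $\Gamma$ in the piece, or the test of $o[l,a_l+h]-E$ gave no.

For convex $l$, let $M_l$ be the minimum of $a_{l'}$ over the indices $l'\le l$ in the same piece. For concave $l$, let $M_l=o_l$. Finally, put $M'=(M-h)\vee o\in\mathcal G$.

**Mirror image.** Replace $x$ by $\check x=(-x_N,\dots,-x_1)$ and $\Phi$ by $x\mapsto-\Phi(\check x)$. This reflects the breakpoints and $\Gamma$, exchanges convex with concave, and exchanges yes with no. It preserves (4.1) and the notion of being settled. Every construction above therefore has a mirror image.

**Algorithm 4.1.**

- *Step 0.* For every pattern, compute $M$ and test $M'-E-2T\delta$. Do the same in the mirror image.
- *Step 1.* Stop if every element of $\mathcal G$ is settled. Otherwise test an unsettled $x$. If the answer is yes, perform Step 2. If it is no, perform the mirror image of Step 2.
- *Step 2.* Take $o$ and $M'$ from the pattern of $x$. Put $\bar x=x\vee o$, and test $\bar x-2T\delta$.
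  - (a) If the answer is no, sweep from $x$ to $\bar x$ with offset $0$.
  - (b) If the answer is yes, sweep from $(\bar x-h)\vee o$ to $M'$ with offset $E$.
- *Step 3.* Return to Step 1.

### 4.2 Length of the questionnaire

For a crossing $z$, let $e(z)\in\{0,1\}^{NK}$ be the incidence vector of $\{(l,z_l+\sigma):l\ne i\}$. On each class, $\Phi(z)$ is a linear function of $e(z)$. Indeed, the common term $\phi_i(z_i)$ can be absorbed, because the entries of $e(z)$ sum to $N-1$.

Call a crossing *redundant* if $e(z)$ is a combination, with coefficients in $\{-1,0,1\}$, of the vectors of earlier non-redundant crossings of its class. Each class has fewer than $R$ non-redundant crossings. Otherwise Lemma A.1 would apply to $R$ of them, and the latest one in $S\cup S'$ would be redundant.

Consequently, if $z$ is redundant, then (4.2) for the earlier crossings implies

$$
\Phi(z)\le R\mu. \tag{4.3}
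$$

**Proposition 4.1.** *Every sweep in Algorithm 4.1 is well defined and produces a non-redundant crossing.*

**Proof.** By symmetry, suppose that the test of $x$ gave yes. Let $\Phi$ range over the cone $\mathcal C$ as it stood before this test. We show that a redundant crossing would mean that $x$ was already settled.

*Case (a).* The two tests just made provide the endpoints of the sweep. Only concave coordinates move, so $i$ is concave. Also $z\ge x-h$.

The interval $[x_i-2h,x_i-h]$ lies in the same piece as $[z_i,z_i+\gamma]$, and to its left. It has length $n\gamma$, so by concavity $\phi_i$ increases on it by at least $n\mu$. If $z$ is redundant, then (4.3) gives

$$
\Phi(x-2h)\le\Phi(x-h)-n\mu\le\Phi(z)-n\mu\le(R-n)\mu\le0 .
$$

Thus $x$ was settled, a contradiction.

*Case (b).* We first show that $\bar x\le M$. If $\bar x_l>a_l$ for a convex $l$, then $\bar x\ge o[l,a_l+h]$. The test of $o[l,a_l+h]-E$ gave no, while the test of $\bar x-2T\delta$ gave yes. This contradicts (4.1). So $\bar x_l\le a_l$ for all convex $l$, and $\bar x\le M$ follows because $\bar x\in\mathcal S$.

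Hence $y:=(\bar x-h)\vee o\le M'$. Yes is admissible for $y-E$, because $y-E\le\bar x-2T\delta$. If the test of $M'-E-2T\delta$ in Step 0 had given yes, we would have

$$
\Phi(x-2h)\le\Phi(M'-h)\le0,
$$

and $x$ would have been settled. So that test gave no, and the sweep is well defined.

Only convex coordinates move in this sweep. Its crossing satisfies

$$
\sigma\ge E+\delta,\qquad [g_s,g_s+\gamma]\subset[o_i,a_i-h].
$$

Put $H=-\Phi(o-\sigma)$ and $B_l(a)=\phi_l(a-\sigma)-\phi_l(o_l-\sigma)$. Since $a_i>o_i$, Step 0 gives $\Phi(o[i,a_i]-\sigma)\le0$. It follows that $0\le B_i(a_i)\le H$. By convexity,

$$
n\mu\le B_i(a_i)-B_i(a_i-h)\le H .
$$

Suppose that $z$ is redundant. From $y-\sigma\le z$ and (4.3), we obtain

$$
\sum_lB_l(y_l)=H+\Phi(y-\sigma)\le H+R\mu\le(1+1/K)H .
$$

Let $y''=(y-h)\vee o$. If $y_l=o_l$, then $B_l(y''_l)=B_l(y_l)=0$. Otherwise $l$ is convex and $y_l=o_l+kh$ with $1\le k\le K$. Convexity and $B_l(o_l)=0$ then give $B_l(y''_l)\le(1-1/K)B_l(y_l)$. Therefore

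$$
\Phi(y''-\sigma)=\sum_lB_l(y''_l)-H\le(1-1/K^2)H-H\le0 .
$$

Since $y''-\sigma\ge x-3h$, the element $x$ was settled, a contradiction. ∎

**Proof of Theorem 4.1.** Step 0 takes $O(N\log K)$ questions per pattern. Counting mirror images, there are at most $4T$ classes. By Proposition 4.1, there are at most $4TR=\tilde O(N^3\varepsilon^{-4})$ iterations. Each takes $O(\log T)$ questions.

At termination, let $\xi\in\mathcal X$ and put $r=(\overline\rho(\xi)+\underline\rho(\xi))/2\in[0,1]$. Round each outcome of $\xi-r$ to the nearest point of $\Gamma$, breaking ties downwards. The result belongs to $\mathcal G$, is within $3h$ of $\xi-r$ in each coordinate, and is settled. Hence $\overline\rho(\xi)\le r+6h$ or $\underline\rho(\xi)\ge r-6h$. Either inequality gives $\overline\rho(\xi)-\underline\rho(\xi)\le12h=\varepsilon$. ∎

The theorem also covers random response errors. Suppose that the DM says yes independently with probability $1/(1+e^{\rho_*(A)-\rho_*(B)})$. By Hoeffding's inequality, the majority of $O(\delta_0^{-2}\log(1/\beta))$ repetitions is admissible with probability at least $1-\beta$. A union bound then shows that polynomially many questions elicit the S-shaped class with high probability.

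### 4.3 Necessity of shape information

The next theorem shows that Theorem 4.1 is optimal up to a polynomial factor. It also shows that Theorem 3.1 fails for CE questions, and fails for every positive tolerance.

**Theorem 4.2.** *Let $J\ge2$ and $\varepsilon<1/(2J)$. Let $\mathcal V_J$ have breakpoints $b_j=(j-1)/J$, with the piece $(-\infty,0]$ convex and all other pieces concave. Let $\Theta$ contain every tuple with $v\in\mathcal V_J$ and continuous inverse S-shaped weighting functions. Suppose that either*

*(a) only CE questions are asked, and the answers are exact; or*

*(b) arbitrary comparisons are asked, and the tolerance is positive.*

*Then every $\varepsilon$-questionnaire for $\Theta$ has length at least*

$$
\frac1{2(N+J)^2}\binom{N+J}{J}.
$$

*The questions may involve bounded prospects with arbitrary distributions.*

The proof is in Appendix A.2. As an example, take $\Theta=\mathscr V\times\mathscr W\times\mathscr W$, $\varepsilon=1/(3N)$ and $J=N$. Then $\Omega(4^N/N^{5/2})$ CE questions are necessary, whereas $\tilde O(N^{11})$ exact comparisons suffice.

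## 5 Computational scheme

The constraint in (PRGSR-CPT) is bilinear in the value function and the weighting functions. The cone $\mathcal C$ treats their products (2.2) as independent unknowns, in the spirit of the change of variables in [15, Section 4]. In general this gives only an upper bound. Our questionnaires make that bound accurate.

**Proposition 5.1.** *When Algorithm 3.1 or Algorithm 4.1 stops,*

$$
\rho_*(\xi)\le\rho_{\mathcal A}(\xi)\le\overline\rho(\xi)\le\rho_*(\xi)+\varepsilon\qquad\text{for all }\xi\in\mathcal X.
$$

*For given $r$, the constraint defining $\overline\rho(\xi)$ is decided by one linear program. Its numbers of variables and constraints are polynomial in $N$, $J$ and the number of questions asked.*

**Proof.** Both algorithms reach $\overline\rho-\underline\rho\le\varepsilon$, so the inequalities follow from (2.4).

Take as variables the values of the $\phi_l$ at $0$, at the breakpoints, at the outcomes of $\xi-r$, and at the arguments of the cuts. Normalization, monotonicity, curvature and the cuts are linear constraints on these variables. Every feasible assignment extends piecewise linearly to an element of $\mathcal C$. Hence the constraint in (2.3) holds exactly when the maximum of $\sum_l\phi_l(\xi_l-r)$ over this polyhedral cone is zero. ∎

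Bisection over $r\in[0,1]$ therefore evaluates $\overline\rho(\xi)$ to any desired precision.

## 6 Concluding remarks

A GSR-CPT can be elicited from polynomially many comparisons of the risk measure itself, with all three functions unknown and no quantitative regularity assumed. With CE questions or imprecise answers, the worst case cost is $\binom{N+J}{J}$ up to a polynomial factor. The S-shaped case is thus polynomial, while the shape-free case is exponential. These results resolve the first two difficulties raised in [15], and answer the question of questionnaire length up to polynomial factors.

Some limitations remain. The exponents are unlikely to be optimal, and the questions use prospects with up to $N$ distinct outcomes. Evaluation of the robust risk needs only linear programs, but we select unsettled prospects by enumeration and claim no polynomial running time for that step. The hard instances in Theorem 4.2 are nearly flat in some regions and very steep in others, so known bounds on the slopes may allow much shorter questionnaires. We have not tested the algorithms numerically.

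## Appendix A Supplementary materials

### A.1 A counting lemma

The following is the standard pigeonhole argument, used in the same way in [7, Claim 3.2].

**Lemma A.1.** *Let $R=R(d)$ and $f_1,\dots,f_R\in\{-1,0,1\}^d$. Then there are disjoint sets $S,S'\subset[R]$, with $S\ne\emptyset$, such that $\sum_{j\in S}f_j=\sum_{j\in S'}f_j$.*

**Proof.** The $2^R$ subset sums take at most $(2R+1)^d<2^R$ values. So two distinct subsets have the same sum. Remove their intersection, and exchange their names if necessary. ∎

### A.2 Proof of Theorem 4.2

We construct a base tuple and many rivals. Each rival differs substantially from the base at some loss in $\mathcal X$, but each question eliminates at most two rivals.

**Step 1. The tuples.** Consider the vectors $p\in\frac1N\mathbb Z^J$ with

$$
1-\tfrac1N=p_1\ge p_2\ge\dots\ge p_J\ge0 .
$$

There are $\binom{N+J-2}{J-1}$ of them, and their coordinate sums take at most $NJ$ values. Choose a most frequent sum $\lambda>0$, and let $\mathcal P$ be the set of vectors with this sum. Then

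$$
|\mathcal P|\ge\frac1{NJ}\binom{N+J-2}{J-1}\ge\frac1{(N+J)^2}\binom{N+J}{J}. \tag{A.1}
$$

Put $\ell=1/(2J)$ and $f_j(s)=\min\{1,\max\{0,(s-b_j)/\ell\}\}$. For $p\in[0,1]^J$, $\kappa\in\mathbb R$ and small $\eta>0$, define

$$
v(s)=\begin{cases}\displaystyle\sum_{j=1}^J(1+\eta p_j)f_j(s)+\eta^2s,&s\ge0,\\[8pt] \displaystyle-\frac{\lambda+\eta\kappa}{1-\eta/2}\,|s|^{\eta^2},&s<0,\end{cases}
$$

$$
w^+(q)=\frac{q-\eta q^2/2+\eta^2q^{1/\eta}}{1-\eta/2+\eta^2},\qquad w^-(q)=\frac{q^{\eta^2}+\eta^2q^{1/\eta}}{1+\eta^2}.
$$

For small $\eta$, we have $v\in\mathcal V_J$, and both weighting functions are continuous and strictly increasing. Their second derivatives are increasing, negative near $0$ and positive at $1$. So they are inverse S-shaped, and the tuple belongs to $\Theta$.

The *base* $\theta^0_\eta$ has $p=0$ and $\kappa=1$. For $p\in\mathcal P$, the *rival* $\theta^p_\eta$ has $\kappa=\frac12\sum_jp_j^2-\frac1{10N^2}$.

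**Step 2. Expansion in $\eta$.** Write $G_A(s)=\mathbb P(A>s)$, and let $\langle\cdot\rangle_j$ denote the average over $[b_j,b_j+\ell]$. Put

$$
L(A)=\sum_j\langle G_A\rangle_j-\lambda .
$$

Suppose that $\mathbb P(A<0)>0$. Choose $s_0>0$ with $q_0:=\mathbb P(A<-s_0)>0$. Then

$$
\frac{(q_0s_0)^{\eta^2}}{1+\eta^2}\le\int_0^\infty w^-\big(\mathbb P(A<-s)\big)\,d\big(s^{\eta^2}\big)\le\|A\|_\infty^{\eta^2},
$$

so the integral equals $1+O(\eta^2)$. The first term of (1.1) equals $\int_0^\infty w^+(G_A(s))\,dv(s)$. Hence, for fixed $A$ and as $\eta\downarrow0$,

$$
(1-\eta/2)V_\theta(A)=L(A)+\eta\Big(\sum_j\big\langle p_jG_A-\tfrac12G_A^2\big\rangle_j-\kappa\Big)+O(\eta^2). \tag{A.2}
$$

For the base, the coefficient of $\eta$ is negative. For the rival $\theta_\eta^p$, it equals

$$
\frac1{10N^2}-\frac12\sum_j\big\langle(G_A-p_j)^2\big\rangle_j . \tag{A.3}
$$

If instead $\mathbb P(A<0)=0$, the sign of $V_\theta(A)$ is the same for all tuples.

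**Step 3. Each prospect exposes at most one rival.** Say that $A$ *exposes* $p\in\mathcal P$ if, for some $r\in\mathbb R$,

$$
L(A-r)=0\quad\text{and}\quad\sum_j\big\langle(G_{A-r}-p_j)^2\big\rangle_j\le\frac1{5N^2}.
$$

The functions $G_{A-r}$ are monotone in $r$. Those with $L(A-r)=0$ have the same integral over $\bigcup_j[b_j,b_j+\ell]$, so they agree almost everywhere on that set. Distinct elements of $\mathcal P$ are at Euclidean distance at least $1/N>2/(\sqrt5N)$. By the triangle inequality in $L^2$, the prospect $A$ exposes at most one $p$.

Suppose that $A$ does not expose $p$. By Step 2, for every fixed $r$, the sign of $V_\theta(A-r)$ is eventually constant as $\eta\downarrow0$. This sign is the same for $\theta^0_\eta$ and $\theta^p_\eta$. Since $V_\theta(A-r)$ decreases in $r$, the two risks of $A$ converge to a common limit. We denote the limit for the base by $\rho_0(A)$.

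Define the *limit answer* to a question as follows. In case (a), it is the answer of the base for all small $\eta$. In case (b), it is yes exactly when $\rho_0(A)\le\rho_0(B)$. In both cases, for all small $\eta$, the limit answer is admissible for the base and for every rival exposed by neither prospect. In case (b) this uses $\delta>0$.

**Step 4. Each rival is far from the base.** For $p\in\mathcal P$, put $p_{J+1}=0$. Let $x^p\in\mathcal S$ have one outcome $-\ell/2$, and $N(p_j-p_{j+1})$ outcomes $b_j+3\ell/2$ for each $j\in[J]$. Then $x^p+\ell/2\in\mathcal X$.

For $|r|<\ell/2$, the prospect $x^p-r$ has a negative outcome, and $G_{x^p-r}=p_j$ on $[b_j,b_j+\ell]$. So $L(x^p-r)=0$, and (A.3) is positive. Fix $r\in(\varepsilon/2,\ell/2)$. By (A.2), for all small $\eta$,

$$
\rho_{\theta^p_\eta}(x^p)>r,\qquad\rho_{\theta^0_\eta}(x^p)<-r .
$$

Thus (2.1) fails as long as both tuples belong to $\mathcal A$.

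**Step 5. Counting.** Fix the random choices of an $\varepsilon$-questionnaire, and give it the limit answers. After fewer than $|\mathcal P|/2$ questions, some $p$ is unexposed. By Steps 3 and 4, the questionnaire cannot yet stop.

Now let the DM have the tuple $\theta^0_\eta$ and give the limit answer whenever it is admissible. For each realization of the random choices, at least $|\mathcal P|/2$ questions are asked once $\eta$ is small enough. Fatou's lemma shows that the length is at least $|\mathcal P|/2$. Together with (A.1), this proves the theorem. ∎
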